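# Forgiving Whole Images: Sharp Limits of Sparse Regularization in Robust Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation (TV) regularization is known to make $L^1$ super-resolution more robust when outliers avoid the jumps of the signal. An entirely contaminated image meets every jump. We ask how many such images can be forgiven, and whether regularization increases this number. For one-dimensional signals, the answer depends on the acquisition model. With sinc interpolation and zoom $M$, the forgiven fraction of a long burst is exactly $1/(M+2)$, uniformly in the signal size. Equidistributed motions attain this value, and with them no regularizer exceeds $1/M$. With a regular finite impulse response and well separated jumps, TV forgives a fraction that does not decay with $M$, and it is optimal among all convex regularizers as $M\to\infty$. For the triangular response, the optimal fraction is $(\sqrt3-1)/2$, against at most $3/(2M)$ without regularization. A fraction independent of $M$ is also forgiven for two-dimensional block images.

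**Keywords** multi-image processing, super-resolution, outliers, total variation, non-concentration property

## 1 Introduction

An $L^1$ data fit is a standard protection against outliers in multi-image super-resolution (SR) (Farsiu et al 2004). Sparse recovery theory (Candès and Tao 2005) explains why it can remove them exactly. In particular, Traonmilin et al (2013) showed that a high resolution (HR) image is recovered when a small enough fraction of the low resolution (LR) images is contaminated.

Traonmilin et al (2015) studied whether a sparse prior improves this robustness, which they call forgiveness. Their guarantees for TV require the outliers to avoid the jumps of the signal, and their experiments show little gain with sinc interpolation. For spike deconvolution, Bernstein and Fernandez-Granda (2019) make a similar hypothesis: the outliers are isolated and the samples next to each spike are clean.

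A badly registered or occluded image violates these hypotheses everywhere. This leads to the question of this article: *what is the largest fraction of entirely wrong images that SR can forgive, and can regularization raise it?*

Without regularization, this fraction is a breakdown point of $L^1$ regression (Mizera and Müller 1999). It is related to the concentration of band-limited functions (Donoho and Logan 1992). A real trigonometric polynomial of degree $d$ needs a fraction $1/(2d+2)$ of the circle to carry half of its $L^1$ norm. Benyamini et al (2012) showed that this fraction suffices. Its optimality was proved for large $d$ by Malykhin and Ryutin (2014), and for all $d$ by Areshidze (2027) with a method of Abreu and Speckbacher (2026). Gorbachev and Tikhonov (2027) treat complex polynomials and $L^p$ norms.

These proofs work with the zeros of a scalar polynomial. The weight of a whole image is the norm of a vector, so they do not apply here. We extend the sharp bound to polynomials with values in any normed space, by a different argument that also covers finitely many samples.

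### 1.1 Outline and contributions

**Section 2** describes the acquisition models. In **Section 3**, we show that TV forgives whole images as soon as a non-concentration property holds for the displacements of a single edge. We give an explicit range for the regularization parameter. In **Section 4**, we determine the forgiveness of the sinc model and bound what any regularizer can add. In **Section 5**, we find the best fraction that convex regularization can reach with a finite impulse response, and show that TV reaches it. For long equidistributed bursts, the forgiven fractions are as follows.

| Model | No regularization | Signals with well separated jumps |
|---|---|---|
| sinc | $1/(M+2)$ | at most $1/M$ for any regularizer |
| triangular response | at most $3/(2M)$ | at least $(\sqrt3-1)/2$ with TV, optimal among convex regularizers as $M\to\infty$ |

The sharp results are one-dimensional. Section 5.3 gives a two-dimensional result whose constant is not sharp.

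## 2 Acquisition Model

### 2.1 Forward model

The unit of length is the LR pixel, and $\mathcal G=\frac1M\mathbb Z$ is the HR grid. We identify $u\in\mathbb R^{Ml}$ with the $l$-periodic function equal to $u_j$ on $[j/M,(j+1)/M)$. Given known shifts $t_1,\dots,t_N\in[0,1)$, the LR images are

$$(A_iu)_k=f_u(t_i+k),\qquad 0\le k<l .$$

We write $A=(A_i)_{i\le N}$ and consider two choices of $f_u$.

- **Sinc model.** The function $f_u$ is the $l$-periodic trigonometric polynomial with frequencies in $[-M/2,M/2]$ and $f_u(j/M)=u_j$. If $Ml$ is even, its highest term is a multiple of $\cos\pi Mx$.
- **Finite impulse response (FIR) model.** Here $f_u=g*u$. The response $g$ is an even probability density supported in $[-r,r]$, with $r$ an integer. We assume that $g(0)>0$, that $g$ is absolutely continuous, and that $g'$ has bounded variation. We set $G(y)=\int_{-\infty}^yg$ and $c=2r+1$.

The discrepancy of the shifts is $\delta=\sup_{0\le a\le1}|\#\{i:t_i<a\}/N-a|$. It equals $1/N$ for the regular shifts $0,1/N,\dots,(N-1)/N$. It tends to $0$ almost surely for independent uniform shifts. Koksma's inequality (Kuipers and Niederreiter 1974) states that

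$$\Big|\frac1N\sum_i\varphi(t_i)-\int_0^1\varphi\Big|\le\delta\,\mathrm{Var}_{[0,1]}(\varphi).\tag{1}$$

### 2.2 Variational formulation and previous results

Given data $w$ and a regularizer $R$, we minimize

$$J(u)=\|Au-w\|_1+R(u).$$

The *profile* of $u$ is the 1-periodic function $F_u(t)=\sum_{k=0}^{l-1}|f_u(t+k)|$, so that $\|A_iu\|_1=F_u(t_i)$. For a set $T$ of images, we write $F(T)=\sum_{i\in T}F(t_i)$.

When $R=0$, every contamination of $T$ is removed if and only if $F_u(T)<F_u(T^c)$ for all $u\neq0$. This is the Non-Concentration Property (NCP) of Traonmilin et al (2013).

### 2.3 Sparse prior

Let $[u](y)$ be the jump of $u$ at $y\in\mathcal G$, and let $TV(u)=\sum_y|[u](y)|$, summed over one period.

A *$D$-pattern* is an $l$-periodic, possibly empty, family of points $x_j\in\mathcal G$ at mutual distances at least $D$, with signs $\sigma_j=\pm1$. A signal *follows* the pattern if it jumps only at the $x_j$, with $\sigma_j[u](x_j)\ge0$. It is *$D$-sparse* if it follows some $D$-pattern.

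## 3 Forgiveness of Whole Images

### 3.1 Definitions

**Definition 1 (Forgiveness.)** The regularizer $R$ is $K$-forgiving on a class of signals if every $u_0$ in the class is the unique minimizer of $J$ whenever $w$ differs from $Au_0$ on at most $K$ images.

**Definition 2 (Uniform forgiveness.)** The shifts are uniformly $K$-forgiving if there is $\gamma<1$ such that $F_u(T)<\gamma F_u(T^c)$ for all $l$, all $u\ne0$ and all $|T|\le K$.

Definition 2 concerns the unregularized problem. It asks that the NCP constant, which controls stability to additive noise, stay away from $1$ as the signal grows.

In the FIR model, let $e_{x,y}=1_{[y,\infty)}-1_{[x,\infty)}$ be the perturbation that moves a unit jump from $x$ to $y$. Let $\mathcal C_x$ be the set of nonzero finite sums $\sum_y\nu_ye_{x,y}$ with $\nu_y\ge0$. These are the nonzero, compactly supported step functions whose jumps outside $x$ are all positive. For such an $h$, we set $F_h(t)=\sum_{k\in\mathbb Z}|(g*h)(t+k)|$.

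**Definition 3 (Edge NCP.)** The shifts have the edge NCP of order $K$ and constant $\gamma<1$ if $F_h(T)<\gamma F_h(T^c)$ for all $|T|\le K$, all $x\in\mathcal G$ and all $h\in\mathcal C_x$ with jumps in $\mathcal G$.

### 3.2 From integrals to finitely many images

**Lemma 1** *Let $F\ge0$ be continuous and 1-periodic, with mean $\mu>0$ and variation at most $B\mu$ per period. Let $0<\alpha<1$ and $K\le N$.*

1. *Suppose that $\int_EF\le\mu/2$ for all $E\subset[0,1)$ with $|E|\le\alpha$, and that $\kappa=\alpha-K/N-B\delta>0$. Then $F(T)<(1-\kappa/2)F(T^c)$ for all $|T|\le K$.*
2. *Suppose that $\int_EF\ge\mu/2$ for some $E\subset[0,1)$ with $|E|\le\alpha$, and that $K/N>\alpha+2B\delta$. Then $F(T)>F(T^c)$ for some $|T|=K$.*

*Proof* Take $\mu=1$. For $\tau\ge0$, the function $\varphi=2(F-\tau)_+-F=|F-\tau|-\tau$ has variation at most $B$. For $|T|\le K$ and any $E$,

$$F(T)-F(T^c)\le2\tau K+\sum_i\varphi(t_i),\qquad \int_0^1\varphi\ge2\int_EF-2\tau|E|-1.\tag{2}$$

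For 1, choose $\tau$ and $E$ with $|E|=\alpha$, such that $F\ge\tau$ on $E$ and $F\le\tau$ elsewhere. The second relation in (2) is then an equality, so $\int\varphi\le-2\tau\alpha$. Also $\tau\ge\int_{E^c}F\ge1/2$. By (1), $F(T)-F(T^c)\le-\kappa N$ and $F(T^c)<2N$, which gives the claim.

For 2, let $T$ index the $K$ largest values $F(t_i)$, and let $\tau$ be the smallest of these. The first relation in (2) is then an equality. If $F(T)\le F(T^c)$, then (1) gives $2\tau\ge1-B\delta$, and

$$0\ge2\tau(K/N-\alpha)-B\delta\ge K/N-\alpha-2B\delta .$$

This contradicts the hypothesis. □

### 3.3 The edge NCP implies forgiveness

We work in the FIR model and assume the edge NCP of order $K$ and constant $\gamma$. Fix $\gamma'\in(\gamma,1)$, put $\varepsilon=(\gamma'-\gamma)/2$, and suppose that

$$7cN\le\lambda\le\varepsilon ND/4.\tag{3}$$

For $h=1_{[-y,0)}$ we have $F_h=y+O(1)$. Letting $y\to\infty$ in the edge NCP gives $K\le\gamma(N-K)$. Hence

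$$\gamma'(N-K)-K\ge(\gamma'-\gamma)(N-K)\ge\varepsilon N.\tag{4}$$

Fix a $D$-pattern and let $I_j=[x_j-5c/\varepsilon,\,x_j+5c/\varepsilon]$. By (3), the gaps between these intervals have length at least $2\lambda/(\varepsilon N)>c$.

We say that an $l$-periodic function $Q$ is *$\lambda$-adapted* if it has the following properties on $\mathcal G$:

- $|Q|\le\lambda$, and $Q(x_j)=\sigma_j\lambda$ for every $j$;
- if $|Q(y)|=\lambda$, then $y\in I_j$ and $Q(y)=\sigma_j\lambda$ for some $j$.

Samples are indexed by their positions $p=t_i+k$, counted with multiplicity, and sample vectors are extended periodically.

**Lemma 2 (Dual certificate.)** *Let $|T|\le K$, and let values $s_p\in[-1,1]$ be given on the images of $T$. There are a vector $v$ and a $\lambda$-adapted function $Q$ such that $v=s$ on $T$, $|v_p|\le\gamma'$ on $T^c$, and*

$$Q'(y)=\sum_pv_p\,g(p-y).\tag{5}$$

*Proof* *Step 1: partial sums.* Let $|v_p|\le1$, and let $(W_k)$ satisfy $W_{k+1}-W_k=\sum_{k\le p<k+1}v_p$. The function

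$$Q(y)=W_k+\sum_{p\ge k}v_pG(y-p)-\sum_{p<k}v_p\big(1-G(y-p)\big)\tag{6}$$

does not depend on the integer $k$, and it satisfies (5). For $y\in[k,k+1]$, at most $cN$ terms of the sums are nonzero, so

$$|Q(y)-W_k|\le cN.\tag{7}$$

By (5), $Q$ varies by at most $N$ on any interval of length $1$.

*Step 2: one edge.* We work on the line near $x=x_j$. We take $\sigma_j=1$; for $\sigma_j=-1$, apply the construction to $-s$ and change all signs. Let $Y=\mathcal G\cap I_j\setminus\{x\}$. Let $V$ be the set of $v$ equal to $s$ on $T$ and bounded by $\gamma$ on $T^c$. By (5),

$$Q(x)-Q(y)=\sum_pv_p\,(g*e_{x,y})(p).$$

For a probability vector $\nu$ on $Y$ and $h=\sum\nu_ye_{x,y}$, we have

$$\max_{v\in V}\sum_pv_p\,(g*h)(p)\ge\gamma F_h(T^c)-F_h(T)>0 .$$

Only finitely many samples are involved. The minimax theorem therefore gives one $v\in V$ with $Q(x)\ge Q(y)$ for all $y\in Y$.

On the images of $T^c$, add $\gamma'-\gamma$ to $v_p$ when $p<x-r$, and subtract it when $p>x+r$. Each change contributes a nonnegative amount to $Q(x)-Q(y)$. In each of these images, at least $|x-y|-c$ changes contribute the full amount $\gamma'-\gamma$. Normalize $W$ so that $Q(x)=\lambda$. Then (4) gives

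$$Q(y)\le\lambda-\varepsilon N(|x-y|-c)_+\qquad(y\in Y).$$

Let $a<x<b$ be the integers closest to $x$ on each side at which $Q\le\lambda-4cN$. They are within $4c/\varepsilon+c+1$ of $x$, so $[a-r,b+r]\subset I_j$. On $[a,b]$ we have $Q\ge\lambda-(4c+1)N>0$.

For an integer $k\in[b,b+r]$, (7) gives $|W_k-Q(b)|\le(c+r)N\le2cN$. The same holds on the left. Thus

$$0\le W_k\le\lambda-2cN\qquad\text{for }k\in[a-r,a]\cup[b,b+r].\tag{8}$$

We retain only $v$ on $[a-r,b+r)$ and $W$ on $[a-r,b+r]$. By (6), these determine $Q$ on $[a,b]$.

*Step 3: gluing.* Perform Step 2 for each point of one period of the pattern, and extend periodically. Between the retained windows, interpolate $W$ linearly. If the pattern is empty, take $W=0$.

The interpolated increments have modulus at most $\varepsilon N$. By (4), they can be realized with $v=s$ on $T$ and $|v_p|\le\gamma'$ on $T^c$. The resulting $Q$ is periodic. By (7) and (8), $|Q|\le\lambda-cN$ outside the intervals $[a,b]$. Hence $Q$ is $\lambda$-adapted. □

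**Lemma 3 (Injectivity.)** *Let $|T|\le K$. Suppose that all jumps of $h\in\mathbb R^{Ml}$ lie in the $I_j$, and that those in $I_j\setminus\{x_j\}$ have sign $\sigma_j$. If $A_ih=0$ for all $i\notin T$, then $h=0$.*

*Proof* On each gap between the $I_j$, $h$ is constant. The gap is longer than $c$, so some sample of $T^c$ equals this constant, which is therefore $0$. The same argument settles the empty pattern.

Thus $h=\sum_j\sigma_jh_j$, where $h_j\in\mathcal C_{x_j}\cup\{0\}$ is supported in $I_j$. The functions $g*h_j$ have disjoint supports, so $F_{h_j}(T^c)=0$. The edge NCP forces $h_j=0$. □

**Theorem 1** *Suppose that the edge NCP holds with order $K$ and constant $\gamma$. If*

$$7cN\le\lambda<(1-\gamma)ND/8,$$

*then $\lambda TV$ is $K$-forgiving on $D$-sparse signals, for every $l$.*

*Proof* Choose $\gamma'$ close enough to $1$ for (3) to hold. Let $T$ be the set of contaminated images. Apply Lemma 2 to the pattern of $u_0$, with $s=\mathrm{sign}(Au_0-w)$. For $h=u-u_0$,

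$$\|Au-w\|_1\ge\|Au_0-w\|_1+\langle v,Ah\rangle+(1-\gamma')F_h(T^c).$$

Integration by parts gives $\langle v,Ah\rangle=\int_0^lQ'h=-\sum_yQ(y)[h](y)$. Since $\sum_yQ(y)[u_0](y)=\lambda TV(u_0)$, we get

$$J(u)-J(u_0)\ge(1-\gamma')F_h(T^c)+\sum_y\Big(\lambda|[u](y)|-Q(y)[u](y)\Big).\tag{9}$$

All terms on the right are nonnegative. If they all vanish, then $h$ satisfies the hypotheses of Lemma 3, so $u=u_0$. □

## 4 The Case of Sinc Interpolation

In this section $n=M+2$. For a real normed space $X$, let $\mathcal P(X)$ be the space of homogeneous polynomials of degree $M$ in $(\cos\pi t,\sin\pi t)$ with coefficients in $X$. Their frequencies are $-M/2,-M/2+1,\dots,M/2$.

### 4.1 A concentration inequality in normed spaces

The first lemma uses the classical periodization of Levitan, which Malykhin and Ryutin (2014) also used for the scalar problem.

**Lemma 4** *Every profile has the form $F_u=\|P\|$, with $P\in\mathcal P(X)$ for some normed space $X$.*

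*Proof* Let $\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$. For $a\in\mathbb R$ and $0\le j<l$, put

$$P_{a,j}(t)=\sum_{k\in\mathbb Z}(-1)^{Mk}f_u(t+k)\,\mathrm{sinc}^2(t+k-a-j).$$

The Fourier transform of $f_u\,\mathrm{sinc}^2(\cdot-a-j)$ vanishes for $|\xi|\ge M/2+1$. By Poisson summation, $P_{a,j}\in\mathcal P(\mathbb R)$.

Since $\sum_k\mathrm{sinc}^2(x+k)=1$, we have $\sum_j|P_{a,j}(t)|\le F_u(t)$, with equality at $t=a$. Take $P=(P_{a,j})_{a,j}$ with the norm $\sup_a\sum_j|\cdot|$. □

**Theorem 2** *Let $F=\|P\|$ with $P\in\mathcal P(X)$, and let $m=\min_x\sum_{j=0}^{n-1}F(x+j/n)$. Then $\max F\le2m/\pi$, and for every $x$ and every $S\subset\{0,\dots,n-1\}$,*

$$\sum_{j\in S}F(x+j/n)-\sum_{j\notin S}F(x+j/n)\le(|S|-1)\,m.\tag{10}$$

*Consequently, for every measurable $E\subset[0,1)$,*

$$\int_EF-\int_{E^c}F\le\Big(|E|-\frac1n\Big)m.\tag{11}$$

*Proof* Put $q_j(x)=(-1)^jP(x+j/n)$. Summing a geometric series for each frequency gives

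$$\sum_{j=0}^{n-1}q_j(x)=0.\tag{12}$$

Translate so that the minimum $m$ is attained at $0$, and put $p_j=q_j(0)$. Then

$$P(x)=\frac{\sin\pi nx}{n}\sum_jp_j\cot\phi_j,\qquad\phi_j=\pi(x-j/n).\tag{13}$$

It is enough to check (13) for scalar $P$. After division by $\sin\pi nx$, the two sides are 1-periodic and have the same poles and residues. By (12), both tend to $0$ as $\mathrm{Im}\,x\to\pm\infty$. Liouville's theorem shows that they agree.

Since $\sum p_j=0$ and $\sum\|p_j\|=m$, any real numbers $c_j$ satisfy

$$\Big\|\sum_jc_jp_j\Big\|\le\frac m2\big(\max_jc_j-\min_jc_j\big).\tag{14}$$

We derive two estimates. By continuity, we may assume that $\theta=\pi\,\mathrm{dist}(x,\frac1n\mathbb Z)$ lies in $(0,\pi/(2n)]$.

*One point.* The numbers $\cot\phi_j$ span an interval of length $\cot\theta+\cot(\pi/n-\theta)$. Set $y=n\theta$. Using $\cot z\le1/z$ and $\sin y\le4y(\pi-y)/\pi^2$, we get

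$$F(x)\le\frac{\pi\sin y}{2y(\pi-y)}\,m\le\frac{2m}\pi .$$

*Two points.* Let $0<k<n$ and $\beta=\pi k/n$. We claim that

$$\|q_0(x)-q_k(x)\|\le m.\tag{15}$$

By (13),

$$q_0(x)-q_k(x)=\frac{\sin\pi nx}n\sum_jp_j\frac{\sin\beta}{d(\phi_j)},\qquad d(\phi)=\sin\phi\,\sin(\phi+\beta).$$

Each $\phi_j$ is at distance at least $\theta$ from the zeros of $d$. Between consecutive zeros, $|d|$ is symmetric and unimodal. Hence either $d(\phi_j)\ge\sin\theta\sin(\beta+\theta)$ or $d(\phi_j)\le-\sin\theta\sin(\beta-\theta)$. Now (14) gives

$$\|q_0(x)-q_k(x)\|\le m\,\frac{\sin n\theta}{n\sin\theta}\cdot\frac{\cos\theta}{1-\sin^2\theta/\sin^2\beta}.$$

We use the product formula

$$\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=\prod_{i=1}^{n-1}\Big(1-\frac{\sin^2\theta}{\sin^2(\pi i/n)}\Big),$$

whose factors all lie in $[0,1]$. If $2k\ne n$, the factor $1-\sin^2\theta/\sin^2\beta$ occurs twice. If $2k=n$, it occurs once and equals $\cos^2\theta$. In both cases (15) follows.

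*Proof of (10).* The case $S=\emptyset$ is the definition of $m$, and the case $|S|=1$ follows from (12). If $|S|=2$, we may shift $x$ so that $S=\{0,k\}$. Then (12) and (15) give

$$\|q_0\|+\|q_k\|\le\|q_0+q_k\|+\|q_0-q_k\|\le\sum_{j\notin S}\|q_j\|+m .$$

If $|S|\ge3$, the left side of (10) is at most $2|S|m/\pi\le(|S|-1)m$.

Finally, take $S=\{j:x+j/n\in E\}$ and integrate (10) over $x\in[0,1/n)$. This gives (11). □

### 4.2 The number of forgiven images

**Theorem 3** *Consider the sinc model with $M\ge2$.*

1. *Uniformly $K$-forgiving shifts must satisfy $K<N/(M+2)$.*
2. *Shifts that include the regular grid of $(M+2)q$ points are uniformly $(q-1)$-forgiving.*
3. *Any shifts are uniformly $K$-forgiving if $K/N<1/(M+2)-\pi M\delta$.*

Thus the best $K$ over all motions is exactly $N/(M+2)-1$ when $M+2$ divides $N$. For other $N\ge M+2$, it is determined to within one image.

*Proof* For 2, the grid splits into $q$ sets of the form $\{x+j/n\}$. Apply (10) to each of them, and bound $F_u$ by $m$ at any other contaminated shift. This gives $F_u(T)-F_u(T^c)\le(|T|-q)m\le-m$. For $u\neq0$ we have $m>0$ and $F_u(T^c)<Nm$. So $\gamma=1-1/N$ works.

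For 3, we use Bernstein's inequality $\|f_u'\|_1\le\pi M\|f_u\|_1$ over one period (Zygmund 1959). It shows that $F_u$ satisfies the variation hypothesis of Lemma 1 with $B=\pi M$. Conclude with (11) and Lemma 1.

For 1, suppose first that there are at most $M$ distinct shifts. If there are fewer than $M$, then $A$ is not injective. If there are exactly $M$, one of them is used at most $N/M$ times. By counting dimensions, some $u\ne0$ has $F_u=0$ at the other $M-1$ shifts. The NCP then requires $2K<N/M$, so $K<N/(M+2)$.

Suppose now that there are at least $M+1$ distinct shifts and that $N\le nK$. We construct a product $P$ of $M$ factors $\sin\pi(t-z)$, and a set $T$ with $|T|\le K$, such that

$$|P|(T)\ge|P|(T^c).\tag{16}$$

This is a discrete counterpart of the Hobby–Rice argument of Benyamini et al (2012). If $N=M+1$, let $P$ vanish at all shifts but one. Otherwise $N\ge n$. By perturbation and compactness, we may assume $t_1<\dots<t_N$.

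Split the shifts into $n$ nonempty consecutive blocks $T_1,\dots,T_n$, each of size at most $K$. Choose $z_0<\dots<z_n=z_0+1$ such that the shifts of $T_j$ lie in $(z_{j-1},z_j)$. Since $\dim\mathcal P(\mathbb R)=n-1$, there is a nontrivial relation

$$\sum_jc_j\sum_{i\in T_j}P(t_i)=0\qquad\text{for all }P\in\mathcal P(\mathbb R).$$

If $(c_j)$ had at most $M$ sign changes, a product of $M$ sines would match its signs up to a global sign, with any spare zeros placed at $z_n$. That contradicts the relation. So the $c_j$ are nonzero and alternate in sign.

Choose $j$ with $|c_j|$ minimal, and put

$$P(t)=\prod_{\substack{1\le i\le n\\ i\not\equiv j-1,\,j\ (\mathrm{mod}\ n)}}\sin\pi(t-z_i).$$

The sign of $c_iP$ on $T_i$ is the same for all $i\ne j$, and is the opposite for $i=j$. Hence $|c_j|\,|P|(T_j)=\sum_{i\ne j}|c_i|\,|P|(T_i)$. This gives (16) with $T=T_j$.

Let $z$ be a zero of $P$ and let $l$ be even. The function $P(x)/\sin(2\pi(x-z)/l)$ is an $l$-periodic trigonometric polynomial with frequencies in $(-M/2,M/2)$. It is therefore $f_u$ for some $u$. For $t\not\equiv z \pmod 1$,

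$$F_u(t)=|P(t)|\sum_{k=0}^{l-1}\frac1{|\sin(2\pi(t+k-z)/l)|}=\frac{2l\log l}\pi\big(|P(t)|+o(1)\big)$$

as $l\to\infty$, while $F_u(z)=O(l)$. Uniform forgiveness would thus give $|P|(T)\le\gamma|P|(T^c)$. This contradicts (16), because $P$ cannot vanish at $M+1$ distinct shifts. □

*Remark 1* The proof also covers $M=1$ when there are at least two distinct shifts. Sub-pixel motion thus lowers the uniformly forgiven fraction in multi-image denoising from $1/2$, which the median achieves, to at most $1/3$.

### 4.3 The limits of regularization

**Proposition 1** *Consider the sinc model with $M\ge2$ and $l$ even. Let a class contain two signals that differ only by moving one jump by two HR pixels. If some regularizer, convex or not, is $K$-forgiving on this class, then $K/N\le1/M+2\pi M\delta$.*

*Proof* After a translation, the difference $h=u_1-u_2$ is a multiple of $1_{[0,2/M)}$. Its interpolant is a multiple of the Rogosinski kernel

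$$\frac{\sin\pi Mx}{\sin(\pi x/l)\,\sin(\pi(x-1/M)/l)} .$$

Its frequencies lie in $(-M/2,M/2)$, so it is orthogonal to $\mathrm{sign}(\sin\pi Mx)$. The product of these two functions has one sign on $(0,1/M)$ and the opposite sign on $(1/M,l)$. Hence $(0,1/M)$ carries half of the $L^1$ norm of $f_h$, and at least half of the integral of $F_h$.

If $K/N>1/M+2\pi M\delta$, Lemma 1 gives a set $T$ of $K$ images with $F_h(T)>F_h(T^c)$. Say $R(u_2)\le R(u_1)$. Take $w=Au_1$ on $T^c$ and $w=Au_2$ on $T$. Then $J(u_2)\le J(u_1)$, so $u_1$ is not recovered. □

## 5 Application to Finite Impulse Response Super-Resolution

### 5.1 The optimal fraction

Define

$$\alpha(g)=\sup\Big\{\alpha:\ \int_EF_h\le\frac12\int_0^1F_h\ \text{ for all }h\in\mathcal C_0\text{ and }E\subset[0,1)\text{ with }|E|\le\alpha\Big\}.$$

The supremum is attained, by continuity of the integral. The gain over the sinc model comes from a Bernstein inequality for edge displacements that does not involve $M$.

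**Lemma 5** *There is a constant $B=B(g)$ such that every $h\in\mathcal C_0$ satisfies $g*h\ne0$ and $\|g'*h\|_1\le B\|g*h\|_1$. Moreover, $\alpha(g)\ge1/(2+B)$.*

*Proof* The assumptions on $g$ give a constant $B_1$ with

$$\|g'(\cdot-y)-g'\|_1\le\min\big(|y|\,\mathrm{Var}(g'),\,2\|g'\|_1\big)\le B_1|2G(y)-1| .$$

Since $h(y)$ and $2G(y)-1$ have opposite signs,

$$0<\int|h|\,|2G-1|=-\int(g*h)(x)\,\mathrm{sign}(x)\,dx\le\|g*h\|_1 .$$

Also $|\int h|\le\|g*h\|_1$. The identity

$$g'*h=\Big(\int h\Big)g'+\int h(y)\big(g'(\cdot-y)-g'\big)\,dy$$

gives the inequality with $B=\|g'\|_1+B_1$.

The periodic function $F_h$ has mean $\mu=\|g*h\|_1$ and variation at most $B\mu$. Thus $F_h\le(1+B/2)\mu$, which gives the bound on $\alpha(g)$. □

**Theorem 4** *Consider the FIR model.*

1. *Suppose that $\kappa=\alpha(g)-K/N-B\delta>0$ and $7cN\le\lambda<\kappa ND/16$. Then $\lambda TV$ is $K$-forgiving on $D$-sparse signals, for all $M$ and $l$.*
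2. *For every $\alpha\in(\alpha(g),1)$ there is $M_0$ with the following property. If $M\ge M_0$ and $K/N>\alpha+2B\delta$, then for every $D$ and all large $l$, no convex regularizer is $K$-forgiving on $D$-sparse signals.*

*Proof* For 1, translating $h$ translates $F_h$. Lemmas 1 and 5 therefore give the edge NCP with $\gamma=1-\kappa/2$. Apply Theorem 1.

For 2, there are $h=\sum\nu_ye_{0,y}\in\mathcal C_0$ with $\sum\nu_y=1$, and a set $E$ with $|E|\le\alpha$, such that $\int_EF_h>\frac12\int_0^1F_h$. The profile depends continuously on the points $y$ in the uniform norm. For $M\ge M_0$, we may thus take all of them in $\mathcal G$.

Choose an integer $D'\ge D$ larger than the diameter of the support of $g*h$, and let $l\ge2D'$. Let $R$ be convex. Among the periodic signals $1_{[x,x+D')}$ with $x\in\mathcal G$, let $u_0$ maximize $R$. Set

$$u_1=\sum_y\nu_y\,u_0(\cdot-y).$$

By convexity, $R(u_1)\le R(u_0)$. This is the convex hull principle behind atomic norms (Chandrasekaran et al 2012).

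The difference $u_1-u_0$ is the periodization of $h(\cdot-x)-h(\cdot-x-D')$, so its profile is $F=2F_h(\cdot-x)$. Lemma 1 gives a set $T$ of $K$ images with $F(T)>F(T^c)$. Take $w=Au_0$ on $T^c$ and $w=Au_1$ on $T$. Then $J(u_1)\le J(u_0)$, so $u_0$ is not recovered. □

*Remark 2* The cone $\mathcal C_0$ is invariant under dilation. Widening $g$ by a factor $\sigma$ therefore divides $B$ by $\sigma$, and $\alpha(g)$ tends to $1/2$ as $\sigma\to\infty$. No method can forgive half of the images.

### 5.2 The triangular response

Let $g(x)=(1-|x|)_+$, which is the convolution of two boxes of one LR pixel.

**Proposition 2** *If $M\ge3$ and $R=0$ is $K$-forgiving, then $K<3N/(2M)$, whatever the shifts.*

*Proof* Some interval $I$ of three HR pixels contains at most $3N/M$ shifts modulo $1$. Let $u$ take the values $1,-2,1$ on $I$ and $0$ elsewhere. It is orthogonal to affine functions, and $g$ is affine between integers. So $F_u$ vanishes outside $I+\mathbb Z$. The NCP then requires $2K<3N/M$. □

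**Theorem 5** *For the triangular response, $\alpha(g)=(\sqrt3-1)/2$.*

*Proof* Let $\alpha=(\sqrt3-1)/2$, so that $1-2\alpha=2\alpha^2$. Let $\chi(x)=\max(-1,\min(2x,1))$.

*Step 1: the profile.* For $h\in\mathcal C_0$, put $\psi=\chi*h$. Its derivative $\psi'(x)=2\int_{x-1/2}^{x+1/2}h$ is nonnegative for $x\le-1/2$, nonpositive for $x\ge1/2$, and nonincreasing in between. So $\psi$ is unimodal, with a maximum at some $x_0\in[-1/2,1/2]$.

Near $\pm\infty$, $\psi$ equals $\pm\int h$. Since $2(g*h)(x)=\psi(x+\frac12)-\psi(x-\frac12)$, the sum defining $F_h$ telescopes:

$$F_h(t)=\max_{k\in\mathbb Z}\psi\big(t+\tfrac12+k\big).\tag{17}$$

Thus $\int_0^1F_h\ge\int_H\psi$ for every interval $H$ of length $1$. If $|E|=\alpha$, then $\int_EF_h$ is the integral of $\psi$ over a set of measure $\alpha$. By unimodality, $\int_EF_h\le\int_I\psi$ for some interval $I=[a,a+\alpha]$ containing $x_0$.

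It is therefore enough to find a unit interval $H\supset I$ such that $\omega=1_H-2\cdot1_I$ satisfies $\int\omega\psi\ge0$. With $Z=\chi*\omega$, we have $\int\omega\psi=-\int hZ$. So it suffices to have $Z\le0$ on $(-\infty,0]$ and $Z\ge0$ on $[0,\infty)$.

*Step 2: $Z$ changes sign once, for every $H\supset I$.* For this step, translate so that $H=[0,1]$ and $I=[\beta,\beta+\alpha]$. Let $\Omega(x)=\int_{-\infty}^x\omega$ and $U(x)=\int_{-\infty}^x\Omega$. Since $\int\omega=2\alpha^2$,

$$Z(y)=2\big(U(y+\tfrac12)-\alpha^2\big)\qquad\text{for }y\le\tfrac12 .$$

On the three successive parts of $H$, $\Omega(x)$ equals $x$, $2\beta-x$ and $x-2\alpha$. If $\beta\ge\alpha$, then $U$ is strictly increasing on $[0,1]$. If $\beta<\alpha$, then $U$ increases to $U(2\beta)=\beta^2<\alpha^2$, decreases until $2\alpha$, and then increases strictly.

In both cases, $Z$ has at most one zero on $(-\infty,1/2]$, where it passes from negative to positive. Reflection about $1/2$ replaces $\beta$ by $1-\alpha-\beta$ and $Z(y)$ by $-Z(1-y)$. So the same holds on $[1/2,\infty)$. Since $Z=\pm2\alpha^2$ near $\pm\infty$, $Z$ has exactly one zero, and is negative before it and positive after it.

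*Step 3: the zero can be placed at $0$.* We have $Z(0)=-\int\omega\chi$, where $\chi$ is odd and nondecreasing. Because $x_0\in I$, we also have $-\frac12-\alpha\le a\le\frac12$. For $H=[a+\alpha-1,a+\alpha]$,

$$\int\omega\chi=\int_{a+\alpha-1}^{a-\alpha}\chi+\Big(\int_{a-\alpha}^a\chi-\int_a^{a+\alpha}\chi\Big)\le0,$$

since the first interval is centered at $a-\frac12\le0$. Symmetrically, $\int\omega\chi\ge0$ for $H=[a,a+1]$. An intermediate position of $H$ gives $Z(0)=0$. This proves $\alpha(g)\ge\alpha$.

*Step 4: sharpness.* For small $\eta>0$, take

$$h=\Big(\frac{2\alpha}{\eta^2}+\frac1{2\eta}\Big)e_{0,-\eta}+\Big(\frac{2\alpha}{\eta^2}-\frac1{2\eta}\Big)e_{0,\eta}.$$

Then $\int h=1$ and $-\int yh(y)\,dy=\int|yh(y)|\,dy=2\alpha$. Hence $|\psi-\chi|\le4\alpha$ everywhere, and $\psi=\chi+2\alpha\chi'$ at distance more than $\eta$ from $\pm\frac12$.

By (17), as $\eta\to0$, $F_h$ converges boundedly on $(0,1)$ to $\max(1,\,2t-1+4\alpha)$. This limit has integral $1+4\alpha^2$. Its integral over $[1-\alpha,1]$ is $\alpha+3\alpha^2=(1+4\alpha^2)/2$. Any longer interval ending at $1$ therefore carries more than half of $\int_0^1F_h$ when $\eta$ is small. Thus $\alpha(g)\le\alpha$. □

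### 5.3 Two-dimensional block images

Let $u$ be constant on squares of side $1/M$ and $l$-periodic in both variables. With $g$ triangular, the LR images sample $(g\otimes g)*u$ at the $N=N_1^2$ regular shifts $(i/N_1,i'/N_1)$. We use the anisotropic total variation

$$TV(u)=\int_0^l TV(u(\cdot,y))\,dy+\int_0^l TV(u(x,\cdot))\,dx .$$

In a *$D$-sparse block image*, all rows follow one $D$-pattern and all columns follow one $D$-pattern. The indicator of a large rectangle is an example. Holler and Wirth (2022) study images of this kind under Fourier measurements.

Without regularization, the tensor square of the signal in Proposition 2 shows that $K<9N/(2M^2)$ for $M\ge3$.

**Theorem 6** *If $N_1\ge100$ and $30N\le\lambda\le ND/400$, then $\lambda TV$ is $\lfloor N/256\rfloor$-forgiving on $D$-sparse block images, for all $M$ and $l$.*

*Proof* In Lemma 5 we can take $B_1=4$ and $B=6$, so $F_h\le4\mu$. Consider $N_1$ regular shifts in one dimension, and let $K_1=\lfloor N_1/16\rfloor$. For $|T|\le K_1$, we have $F_h(T)\le0.25N_1\mu$, and (1) gives $F_h(T^c)\ge0.69N_1\mu$. So the edge NCP holds with $\gamma=0.38$. Lemmas 2 and 3 apply with $\gamma'=0.4$ and any parameter in $[21N_1,\,N_1D/400]$.

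Arrange the images in an $N_1\times N_1$ array according to their shifts. Call a row or column of the array *heavy* if it contains more than $K_1$ contaminated images, and *light* otherwise. At most $K_1$ rows and at most $K_1$ columns are heavy. Let $N'\ge15N_1/16$ be the number of light columns. Put $s=\mathrm{sign}(Au_0-w)$.

On each horizontal line of samples, apply Lemma 2 with parameter $\lambda/N_1$, prescribing $s$ on the heavy columns. This defines a vector $v^1$.

On each vertical line of samples in a light column, apply Lemma 2 with parameter $\lambda/(1.4N')$, prescribing $(s-v^1)/1.4$ on the contaminated images. Multiply the result by $1.4$ to define $v^2$, and set $v^2=0$ on the heavy columns. Then $v=v^1+v^2$ equals $s$ on the contaminated images and is bounded by $0.4+0.56=0.96$ on the others.

Let $Q_{p'}$ be the function obtained on the horizontal line at height $p'$, and put

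$$Q_1(x,y)=\sum_{p'}g(p'-y)\,Q_{p'}(x).$$

The integer translates of $g$ sum to $1$, so these weights sum to $N_1$. Hence $Q_1(\cdot,y)$ is $\lambda$-adapted for every $y$. In the same way, the vertical lines give a function $Q_2$ with $Q_2(x,\cdot)$ $\lambda$-adapted for every $x$. For $h=u-u_0$,

$$\langle v,Ah\rangle=\iint(\partial_xQ_1+\partial_yQ_2)\,h .$$

The computation leading to (9) now shows that $u_0$ is a minimizer. It also shows that, for any other minimizer $u$, $Ah$ vanishes on the clean images. Moreover, the rows and columns of $u$ jump only in the intervals $I_j$ of their patterns, with the prescribed signs.

For a height $p'$ in a light row of the array, Lemma 3 applies to $x\mapsto\int g(p'-y)h(x,y)\,dy$, so this function is zero. Thus, for each $x$, the samples of $h(x,\cdot)$ vanish for all but at most $K_1$ shifts. A second application of Lemma 3 gives $h=0$. □

## 6 Conclusion

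Whether sparse regularization helps against entirely contaminated images depends on the acquisition model. With sinc interpolation, moving a jump slightly affects mostly a fraction $1/M$ of the images. For long equidistributed bursts, regularization then gains at most a factor $(M+2)/M$. With a regular finite impulse response, the same displacement is spread over the burst. TV then forgives the fraction $\alpha(g)$ at every zoom, although the outliers cover every jump.

The separation $D$ required by our proofs is large, and we have not tried to optimize it. The sharp fractions in two dimensions remain open.

## References

Abreu LD, Speckbacher M (2026) Optimal concentration in the Paley–Wiener space. arXiv:2607.19192

Areshidze N (2027) Sharp $L^1$ concentration inequalities for trigonometric polynomials. arXiv:2612.43261

Benyamini Y, Kroó A, Pinkus A (2012) $L^1$-approximation and finding solutions with small support. Constr Approx 36(3):399–431

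Bernstein B, Fernandez-Granda C (2019) Deconvolution of point sources: a sampling theorem and robustness guarantees. Comm Pure Appl Math 72(6):1152–1230

Candès EJ, Tao T (2005) Decoding by linear programming. IEEE Trans Inf Theory 51(12):4203–4215

Chandrasekaran V, Recht B, Parrilo PA, Willsky AS (2012) The convex geometry of linear inverse problems. Found Comput Math 12(6):805–849

Donoho DL, Logan BF (1992) Signal recovery and the large sieve. SIAM J Appl Math 52(2):577–591

Farsiu S, Robinson MD, Elad M, Milanfar P (2004) Fast and robust multiframe super resolution. IEEE Trans Image Process 13(10):1327–1344

Gorbachev DV, Tikhonov SYu (2027) Remez inequality in $L^p$. arXiv:2612.49233

Holler M, Wirth B (2022) Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757

Kuipers L, Niederreiter H (1974) Uniform Distribution of Sequences. Wiley

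Malykhin YuV, Ryutin KS (2014) Concentration of the $L_1$-norm of trigonometric polynomials and entire functions. Sb Math 205(11):1620–1649

Mizera I, Müller CH (1999) Breakdown points and variation exponents of robust M-estimators in linear models. Ann Statist 27(4):1164–1177

Traonmilin Y, Ladjal S, Almansa A (2013) Outlier removal power of the L1-norm super-resolution. In: Scale Space and Variational Methods in Computer Vision, LNCS 7893, Springer, pp 198–209

Traonmilin Y, Ladjal S, Almansa A (2015) Robust multi-image processing with optimal sparse regularization. J Math Imaging Vis 51(3):413–429

Zygmund A (1959) Trigonometric Series, 2nd edn, vol II, chap X. Cambridge University Press
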